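\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}

\title{When Reshuffling Meets SplitFed Learning:\\ Tight Rates with Cut-Dependent Condition Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MiniBatch-SFL splits a model into a server side, which is shared at every step, and a client side, which is averaged after every $E$ epochs of $M$ shuffled mini-batches. For strongly convex losses, Huang, Tian and Tang gave an $O(1/T)$ bound on its error after $T$ rounds, assuming bounded gradients. We remove that assumption and show that, for convex and smooth sample losses, the last iterate converges at rate $O(1/T^2)$. Once $T\ge\ln(EM)$, its error is at most an exponentially decaying transient plus a constant times
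\[
\frac{\sigma_s^2}{\mu_sTEM}\min\Big\{1,\frac{\kappa_s}{TE}\Big\}
+\frac{\sigma_c^2}{\mu_cTEM}\min\Big\{1,\frac{\kappa_c}{TE}\Big\}
+\frac{\delta_c^2}{\mu_cT}\min\Big\{1,\frac{\kappa_c}{T}\Big\}.
\]
Although the two sides are coupled, each term involves the strong convexity $\mu$ and the condition number $\kappa$ of one side only. The server-side noise $\sigma_s^2$ decreases linearly in the number of clients, the client-side noise $\sigma_c^2$ does not, and only the client-side heterogeneity $\delta_c^2$ appears. We prove a matching lower bound for all learning rates up to the inverse smoothness, provided that no client step exceeds a third of its epoch's total.
\end{abstract}

\section{Introduction}
SplitFed learning (SFL) \cite{thapa} lightens the client workload of federated learning \cite{mcmahan} by moving the layers behind a cut to a main server. In the MiniBatch-SFL algorithm of Huang, Tian and Tang \cite{htt}, the main server averages the gradients of all clients at every step. The client-side models are averaged once per round, and a round consists of $E$ epochs of $M$ steps. For $S$-smooth, $\mu$-strongly convex losses and large $T$, Theorem~1 of \cite{htt} bounds the error after $T$ rounds by a sum of $O(1/T)$ terms that includes
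\begin{equation}\label{eq:old}
\frac{S}{\mu^2}\cdot\frac{R^2+EM\delta^2}{T}.
\end{equation}
Here $R^2$ bounds the second moment of the stochastic gradients and $\delta^2$ bounds the gradient divergence between clients. The later analysis of SFL in \cite{han} also gives $O(1/T)$. These results have two limitations.

\textbf{Limitation 1: the epochs are not used.} The algorithm partitions each dataset at random in every epoch, so its sampling errors sum to zero over the epoch. The analysis treats the mini-batches as independent and loses this cancellation. It also needs a global gradient bound $R$, which no strongly convex function on $\mathbb R^d$ has \cite{nguyen}.

\textbf{Limitation 2: the cut is not visible.} The constants in \eqref{eq:old} describe the whole model. The bound therefore cannot compare two cuts, or compare SFL with FedAvg.

We address three questions.
\begin{itemize}
\item[Q1] How fast does MiniBatch-SFL converge in the worst case?
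\item[Q2] How does this rate depend on the cut?
\item[Q3] What does the shared server-side model provably gain over FedAvg?
\end{itemize}
We obtain the following results.
\begin{itemize}
\item We prove the rate in the abstract for the last iterate, with non-increasing learning rates that are constant within each round (Theorem~\ref{thm:upper}). When both sides have the same $S$ and $\mu$, it replaces \eqref{eq:old} by at most
$\frac{S}{\mu^2T^2}\big(\frac{\sigma_c^2+\sigma_s^2}{E^2M}+\delta_c^2\big)$.
This gains a factor $TE^2M$ on the noise and a factor $TEM$ on the heterogeneity. The variance needs to be bounded only at the optimum.
\item We show that all three terms are tight up to universal constants, in both branches of each minimum. One instance works for all the learning-rate sequences described in the abstract (Theorem~\ref{thm:lower}).
\item We deduce that client drift is governed by the conditioning of the client side alone, and we quantify the worst-case advantage over FedAvg.
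\end{itemize}
After reviewing earlier work, we recall the algorithm and present the upper bound. We then give the lower bound and its consequences. The longer proofs are in the appendices.

\section{Related Work}
Han et al.\ \cite{han} analyze the variants SFL-V1 and SFL-V2 with unbiased stochastic gradients. Dachille et al.\ \cite{dachille} show that the convergence of SFL-V1 does not depend on the cut. Cut-dependent constants appear in the excess-risk bounds of \cite{cutgen}. For unsplit models with independent samples, upper and lower bounds for local SGD are given in \cite{woodworth,glasgow,patel}.

The closest results concern random reshuffling of unsplit models; we state them in our notation, with $\kappa=S/\mu$. Mishchenko et al.\ \cite{fedrr} bound the distance to the optimum for FedAvg with one shuffled epoch per round, and FedShuffle \cite{fedshuffle} allows several epochs. For $E=1$ and $T$ larger than $\kappa$ by a logarithmic factor, Yun et al.\ \cite{yun} obtain $\tilde O\big(\frac{\kappa^2}{\mu T^2}(\sigma^2/M+\delta^2)\big)$. Their constant-step lower bounds leave a gap of $\kappa^2$, and they have similar results for mini-batch reshuffling. They also cover Polyak--{\L}ojasiewicz objectives and averaging within an epoch, which we do not.

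Liu and Zhou \cite{liuzhou} prove last-iterate bounds for proximal shuffling. Applied in the space of Lemma~\ref{lem:lift}, these give the case $E=1$, $T\gtrsim\kappa$ of our rate up to logarithms, but with the global condition number in every term. On one machine, Cha et al.\ \cite{cha} prove the matching large-epoch lower bound for constant steps. Liu \cite{liu} shows that the averaged iterate of reshuffling is never slower than SGD, and \cite{chenzhang,liuguohan} study the last iterate under relaxed step-size conditions. Our contribution concerns the split, multi-client problem: a separate condition number for each side, any number of epochs per round, and matching bounds for both few and many rounds.

Our proofs use several known ideas. The product space comes from \cite{fedrr}, and the shift by the noise at the optimum from \cite{mkr}. Exchanging two samples to control the bias of reshuffling follows \cite{nagaraj,sherman,liu}. The comparison of suffix averages is due to \cite{shamir,orabona}, the final linear decay to \cite{zamani}, and the form of the first half of our schedule to \cite{stich}. Piecewise quadratic hard instances were used in \cite{rajput,glasgow,yun}. The main new step in the upper bound is to shift only the well-conditioned side, and to prove that the partly shifted iterates are stable under exchanges. In the lower bound, it is a summation by parts that handles time-varying learning rates.

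\section{MiniBatch-SFL Algorithm}
\subsection{Preliminaries}
There are $N$ clients with weights $p_n>0$ that sum to one. Client $n$ holds $D_n=b_nM$ samples, where $b_n$ is its batch size and $M\ge2$. Its sample $a$ has a differentiable loss $\ell_{n,a}(w)$. The model $w=[w_c;w_s]$ consists of a client side and a server side, with partial gradients $\nabla_c$ and $\nabla_s$. The objective is
\[
F(w)=\sum_np_nf_n(w),\qquad f_n(w)=\frac1{D_n}\sum_a\ell_{n,a}(w),
\]
and its minimizer is $w^*$. We write $f_n(w;\zeta)$ for the mean loss of a mini-batch $\zeta$. A round has $K=EM$ steps and the whole run has $I=TK$ steps. The symbol $\lesssim$ and the letter $C$ stand for universal constants.

\subsection{Algorithm Description}
At the start of each epoch, each client partitions its data uniformly at random into $M$ ordered mini-batches of size $b_n$. The partitions are independent across clients and epochs. Let $\zeta_n^i$ be the mini-batch of client $n$ at step $i\in\{0,\dots,I-1\}$. By exchanging activations and gradients at the cut, the clients and the main server compute
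\begin{align*}
w_s^{i+1}&=w_s^i-\eta_s^i\sum_np_n\nabla_sf_n(w_{c,n}^i,w_s^i;\zeta_n^i),\\
w_{c,n}^{i+1}&=w_{c,n}^i-\eta_c^i\nabla_cf_n(w_{c,n}^i,w_s^i;\zeta_n^i).
\end{align*}
After the last step of a round, the fed server replaces every $w_{c,n}^{i+1}$ by $\sum_mp_mw_{c,m}^{i+1}$. All clients start from the same $w^0$, and the output is $w^I$. This is the algorithm as described in \cite{htt}. Corollary~\ref{cor:iid} covers the independent sampling used in the analysis there.

\section{Convergence Analysis}
\subsection{Assumptions}
\begin{assumption}[Convexity and smoothness]\label{as:smooth}
For all $n,a,w,d$,
\[
0\le\ell_{n,a}(w+d)-\ell_{n,a}(w)-\langle\nabla\ell_{n,a}(w),d\rangle\le\tfrac12\big(S_c\|d_c\|^2+S_s\|d_s\|^2\big).
\]
\end{assumption}
\begin{assumption}[Strong convexity]\label{as:sc}
The function $F(w)-\frac12\|w\|_\mu^2$ is convex, where $\|w\|_\mu^2=\mu_c\|w_c\|^2+\mu_s\|w_s\|^2$ and $\mu_c,\mu_s>0$.
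\end{assumption}
\begin{assumption}[Variance at the optimum]\label{as:var}
For each $n$ and each side $\bullet\in\{c,s\}$,
\[
\frac1{b_nD_n}\sum_a\|\nabla_\bullet\ell_{n,a}(w^*)-\nabla_\bullet f_n(w^*)\|^2\le\sigma_{\bullet,n}^2.
\]
\end{assumption}
\begin{assumption}[Client-side gradient divergence]\label{as:het}
For all $w$, $\sum_np_n\|\nabla_cf_n(w)-\nabla_cF(w)\|^2\le\delta_c^2$.
\end{assumption}

Assumption~\ref{as:smooth} concerns individual samples. This is the one place where we ask for more than is stated in \cite{htt}, although the proof of Proposition~1 there also uses convexity and smoothness of the sampled losses. Our other assumptions follow from theirs, with $\mu_c=\mu_s=\mu$, $\delta_c=\delta$, and $\sigma_{\bullet,n}^2$ equal to twice their mini-batch variance bound. The factor two covers the finite-population correction $(D_n-b_n)/(D_n-1)\ge1/2$.

\subsection{Theoretical Performance Bound}
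Put $\kappa_\bullet=S_\bullet/\mu_\bullet$, $\kappa=\max\{\kappa_c,\kappa_s\}$ and $\Delta_0=\|w^0-w^*\|_\mu^2$. The two noise levels are weighted differently:
\[
\sigma_c^2=\sum_np_n\sigma_{c,n}^2,\qquad\sigma_s^2=\sum_np_n^2\sigma_{s,n}^2.
\]
Our target rate is
\begin{equation}\label{eq:rate}
\Err=\sum_{\bullet\in\{c,s\}}\frac{\sigma_\bullet^2}{\mu_\bullet TEM}\min\Big\{1,\frac{\kappa_\bullet}{TE}\Big\}
+\frac{\delta_c^2}{\mu_cT}\min\Big\{1,\frac{\kappa_c}T\Big\}.
\end{equation}
Let $\Lambda=1+(\ln K)/T$, $T_1=\lfloor T/2\rfloor$ and $T_2=T-T_1$. Fix any $\gamma\ge\max\{C_0\Lambda\kappa,K\}$, where $C_0$ is a sufficiently large universal constant. At a step $i$ of round $t\in\{1,\dots,T\}$ we use
\begin{equation}\label{eq:lr}
\eta_\bullet^i=\frac{\eta_i}{\mu_\bullet},\qquad
\eta_i=\begin{cases}\dfrac1{\gamma+K(t-T/4)_+/18},&t\le T_1,\\[3mm]
\dfrac{T+1-t}{T_2(\gamma+I)},&t>T_1.\end{cases}
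\end{equation}
These rates do not depend on the noise, the heterogeneity or $\Delta_0$.

The gradient of each side depends on the other side, so we analyze them jointly. In the proofs we replace $w_\bullet$ by $\sqrt{\mu_\bullet}(w_\bullet-w_\bullet^*)$ and subtract $F(w^*)$ from all losses. This preserves $\kappa_\bullet$, $\Delta_0$ and $\Err$. We may thus assume that $\mu_c=\mu_s=1$, $w^*=0$, $F(0)=0$, and that both sides use the rate $\eta_i$.

Write the state before step $i$ as $z_i=(w_{c,1}^i,\dots,w_{c,N}^i,w_s^i)$. For $z=(x_1,\dots,x_N,y)$ define
\[
\|z\|^2=\sum_np_n\|x_n\|^2+\|y\|^2,\qquad
\|z\|_\kappa^2=\kappa_c\sum_np_n\|x_n\|^2+\kappa_s\|y\|^2.
\]
Gradients and inner products refer to the first norm. Averaging is the orthogonal projection $P$ onto $\{x_1=\dots=x_N\}$, which we identify with the model space. Put $z^\perp=z-Pz$; this vector has no server component. Expand each sample loss at the optimum:
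\[
p_n\ell_{n,a}(x_n,y)=p_n\ell_{n,a}(0)+\langle h_n+\xi_{n,a},z\rangle+\psi_{n,a}(z),
\qquad\sum_a\xi_{n,a}=0,\quad\nabla\psi_{n,a}(0)=0.
\]
Finally, set
\[
h=\sum_nh_n,\quad
\xi_i=\sum_n\frac1{b_n}\sum_{a\in\zeta_n^i}\xi_{n,a},\quad
\psi_i=\sum_n\frac1{b_n}\sum_{a\in\zeta_n^i}\psi_{n,a},\quad
\Psi=\sum_n\frac1{D_n}\sum_a\psi_{n,a}.
\]

\begin{lemma}[Joint dynamics]\label{lem:lift}
Step $i$ maps $z_i$ to $z_i-\eta_i(\nabla\psi_i(z_i)+\xi_i+h)$, followed by $P$ at the end of a round. The $\xi_i$ sum to zero over each epoch. We have $Ph=0$, $\|h\|\le\delta_c$ and $\Psi(Pz)=F(Pz)\ge\frac12\|Pz\|^2$. Each $\psi\in\{\psi_{n,a},\psi_i,\Psi\}$ is nonnegative, convex and $1$-smooth in $\|\cdot\|_\kappa$, and
\begin{equation}\label{eq:self}
\|\nabla\psi\|^2\le2\kappa\psi,\qquad
\psi(z+d)\le\psi(z)+\sqrt{2\psi(z)}\,\|d\|_\kappa+\tfrac12\|d\|_\kappa^2\le2\psi(z)+\|d\|_\kappa^2.
\end{equation}
\end{lemma}
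\begin{proof}
The gradient of $p_n\ell_{n,a}(x_n,y)$ equals $\nabla_c\ell_{n,a}$ in component $n$, equals $p_n\nabla_s\ell_{n,a}$ in the server component, and vanishes elsewhere. This gives the update. Since $\nabla F(0)=0$, it also gives $h=(\nabla_cf_1(0),\dots,\nabla_cf_N(0),0)$ and $Ph=0$. The bounds on $h$ and $F$ are Assumptions~\ref{as:het} and~\ref{as:sc}. The $\xi_i$ cancel because an epoch uses every sample once.

The first-order Taylor remainder of $\psi_{n,a}$ in a direction $(x_1,\dots,x_N,y)$ lies between $0$ and $\frac{p_n}2(\kappa_c\|x_n\|^2+\kappa_s\|y\|^2)$. Summing over $n$ proves convexity and smoothness. Each $\psi$ has minimum $\psi(0)=0$. Hence $\|\nabla\psi\|_*^2\le2\psi$, where $\|\cdot\|_*$ is the dual norm of $\|\cdot\|_\kappa$, and \eqref{eq:self} follows.
\end{proof}

The first half of the schedule reduces the distance to the optimum. The second half turns this distance into a bound on the loss, without the factor $\kappa$ that a direct use of smoothness would cost. Both proofs are in the appendices.

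\begin{proposition}\label{prop:first}
Under Assumptions \ref{as:smooth}--\ref{as:het} and the rates \eqref{eq:lr},
\[
\E\|w^{T_1K}-w^*\|_\mu^2\lesssim e^{-I/(24\gamma)}\Delta_0+\min\{1,I/\gamma\}\,\Err.
\]
\end{proposition}

\begin{proposition}\label{prop:second}
Under Assumptions \ref{as:smooth}--\ref{as:het} and the rates \eqref{eq:lr},
\[
\E F(w^I)-F(w^*)\lesssim(1+\gamma/I)\,\E\|w^{T_1K}-w^*\|_\mu^2+\Lambda^2\Err.
\]
\end{proposition}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions \ref{as:smooth}--\ref{as:het} and the rates \eqref{eq:lr}, for all $T,E\ge1$,
\begin{equation}\label{eq:main}
\E F(w^{TEM})-F(w^*)\lesssim\Big(1+\frac\gamma{TEM}\Big)e^{-TEM/(24\gamma)}\Delta_0+\Lambda^2\Err.
\end{equation}
Here $\Lambda\le2$ whenever $T\ge\ln(EM)$. If also $\gamma\ge C_0\Lambda EM\kappa_c$, then Assumption~\ref{as:het} is needed only at $w=w^*$.
\end{theorem}
The bound follows by substituting Proposition~\ref{prop:first} into Proposition~\ref{prop:second}. The last claim and the next corollary are proved in Appendix~\ref{app:ext}.

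\begin{corollary}[Independent sampling]\label{cor:iid}
If the mini-batches are drawn uniformly and independently at every step, then \eqref{eq:main} holds with $\Err$ replaced by
\[
\frac1{TEM}\sum_np_n^2\Big(\frac{\sigma_{c,n}^2}{\mu_c}+\frac{\sigma_{s,n}^2}{\mu_s}\Big)
+\frac{\delta_c^2+\sigma_c^2/(EM)}{\mu_cT}\min\Big\{1,\frac{\kappa_c}T\Big\}.
\]
\end{corollary}

\section{Worst-Case Performance Evaluation}
\subsection{A Matching Lower Bound: Answering Q1}
Call a learning-rate sequence \emph{spread} if each rate is at most one third of the sum of the rates in its epoch. For $M\ge6$, both \eqref{eq:lr} and the schedule of \cite{htt} are spread.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $M\ge6$, $\kappa_c,\kappa_s\ge4$ and $\max_np_n\le2/3$, and fix any values of the remaining parameters, including $\Delta_0$. There is an instance in dimension seven that satisfies Assumptions \ref{as:smooth}--\ref{as:het} and has the following property. For every deterministic sequence $\eta_s^i\in[0,1/S_s]$ and every deterministic spread sequence $\eta_c^i\in[0,1/S_c]$,
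\[
\E F(w^{TEM})-F(w^*)\gtrsim\min\{\Delta_0,\Err\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In this setting, suppose that $T\ge\ln(EM)$, $\Delta_0\ge\Err>0$ and $TEM\ge24\gamma\ln(e\Delta_0/\Err)$. The two theorems then show that \textbf{the best worst-case error over these learning rates is $\Theta(\Err)$}. For large $M$ these conditions allow $TE$ to be far below both condition numbers, so both branches of each minimum in \eqref{eq:rate} occur.

Some restriction on the client rates is necessary. If all samples of a client coincide and only the last step of each round has nonzero rates, the algorithm is gradient descent on $F$, and $\delta_c$ plays no role.

\subsection{Choice of Cut Layer: Answering Q2}
Take $p_n=1/N$ and $\sigma_{\bullet,n}=\varsigma_\bullet$. For $T\ge\kappa_c$ and $TE\ge\kappa_s$,
\[
\Err=\frac1{T^2}\left[\frac{\kappa_c}{\mu_c}\Big(\delta_c^2+\frac{\varsigma_c^2}{E^2M}\Big)+\frac{\kappa_s}{\mu_s}\cdot\frac{\varsigma_s^2}{NE^2M}\right].
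\]
Up to a constant, the best cut in the worst case minimizes the bracket. The drift term reaches its $1/T^2$ regime after $\kappa_c$ rounds, however large $\kappa_s$ is. This criterion concerns convex losses. It does not explain the advantage of late cuts that \cite{htt} observed for neural networks.

\subsection{Performance under Non-IID Data: Answering Q3}
FedAvg updates $w_s$ locally as well. Define $\delta_s$ as in Assumption~\ref{as:het}, with $\nabla_s$ in place of $\nabla_c$. Placing the client-side construction of Theorem~\ref{thm:lower} in $w_s$ shows that FedAvg, with spread rates at most $1/S_s$, has worst-case error
\[
\gtrsim\min\left\{\Delta_0,\ \frac{\sum_np_n\sigma_{s,n}^2}{\mu_sTEM}\min\Big\{1,\frac{\kappa_s}{TE}\Big\}+\frac{\delta_s^2}{\mu_sT}\min\Big\{1,\frac{\kappa_s}T\Big\}\right\}.
\]
With equal weights, MiniBatch-SFL divides this noise term by $N$ and removes the $\delta_s$ term. The price is communication with the main server at every step.

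\section{Conclusion}
With shuffled epochs, MiniBatch-SFL converges at rate $1/T^2$. After a transient, and for $T\ge\ln(EM)$, its worst-case error is \eqref{eq:rate} up to constants. We have not optimized these constants, and we do not claim that the transient or the factor $\Lambda^2$ for smaller $T$ is optimal. Client rates that are not spread, partial participation and nonconvex losses remain open.

\appendices
\section{Proof of Proposition \ref{prop:first}}
\subsection{Preliminaries}
Consider a round with rate $\eta$, and put $H=K\eta$. Let $\Pi$ be the orthogonal projection that keeps the sides $\bullet$ with $M\eta\kappa_\bullet\le1$ and sets the others to zero. Each round also has a switch $\beta\in\{0,1\}$, chosen later. Both are used only in the analysis. Define
\[
\epsilon=\sum_\bullet\eta\sigma_\bullet^2\min\{1,M\eta\kappa_\bullet\}+H\delta_c^2(H\kappa_c)^\beta,
\qquad\theta=\eta\kappa+\beta H\kappa_c.
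\]
We assume that $\theta$ is below a sufficiently small universal constant in every round; the choice of $C_0$ will ensure this. The constants in Lemmas~\ref{lem:bias} and~\ref{lem:progress} do not depend on $C_0$. Assumption~\ref{as:var} gives
\begin{equation}\label{eq:budget}
\sum_n\frac1{b_nD_n}\sum_a\Big(\eta\|(\Id-\Pi)\xi_{n,a}\|^2+M\eta^2\|\Pi\xi_{n,a}\|_\kappa^2\Big)+H\delta_c^2(H\kappa_c)^\beta\le\epsilon.
\end{equation}

For a step $i$ of the round, define
\begin{gather*}
e_i=\eta\sum_{j<i\text{ in the round}}(\Pi\xi_j+\beta h),\qquad u_i=z_i+e_i,\\
\phi_i=\psi_i+\langle(\Id-\Pi)\xi_i+(1-\beta)h,\cdot\rangle,\qquad
\phi=\Psi+(1-\beta)\langle h,\cdot\rangle,\qquad g_i=\nabla\phi_i(z_i),
\end{gather*}
and let $u_I=z_I$. Inside a round, $u_{i+1}=u_i-\eta g_i$. The shift accumulated over a whole round is $\beta Hh$, which $P$ annihilates. At the last step of a round we therefore have $u_{i+1}=z_{i+1}=P(u_i-\eta g_i)$.

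Complete epochs contribute no noise to $e_i$. The clients shuffle independently, and sampling without replacement does not increase the variance of a sum. Hence \eqref{eq:budget} implies
\begin{equation}\label{eq:shift}
\E\|e_i\|_\kappa^2\le\epsilon,\qquad\eta\,\E\|(\Id-\Pi)\xi_i+(1-\beta)h\|^2\le\epsilon.
\end{equation}

We measure progress by $G(z)=\max\{\Psi(z),\Psi(Pz)\}\ge0$. Let $G_i=\E G(u_i)$. Let $\hat G_i$ and $\bar G_i$ be the means of $G_j$ over the epoch and over the round that contain $i$. Put
\[
\rho_i=\epsilon+\theta(G_i+\hat G_i+\bar G_i).
\]
The mean of $\rho_i$ over a round is $\epsilon+3\theta\bar G$, where $\bar G$ is the common value of $\bar G_i$.

\begin{lemma}[Bias of reshuffling]\label{lem:bias}
If $i\le k$ are in the same round and $v\in\{u_i,Pu_i\}$, then $|\E\phi_k(v)-\E\phi(v)|\lesssim\rho_i$. Moreover, $\eta\,\E\|g_i\|^2\lesssim\rho_i$.
\end{lemma}
We prove this at the end of the present appendix.

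\begin{lemma}[Progress]\label{lem:progress}
For all steps $k$ and $m$,
\begin{align}
\E\|u_k^\perp\|^2&\lesssim H(\epsilon+\theta\bar G_k),\label{eq:cons}\\
\E\|u_{k+1}\|^2&\le\E\|u_k\|^2-2\eta_kG_k+C\eta_k\rho_k,\label{eq:dist}\\
\sum_{k=m}^{I-1}\eta_k(G_k-G_m)&\le C\sum_{k=m}^{I-1}\eta_k(\rho_k+\rho_m).\label{eq:suffix}
\end{align}
\end{lemma}
\begin{proof}
Convexity and smoothness at $z_k$ give $\langle g_k,u_k-v\rangle\ge\phi_k(u_k)-\phi_k(v)-\frac12\|e_k\|_\kappa^2$ for every $v$. By \eqref{eq:shift} and Lemma~\ref{lem:bias}, every random point $v$ thus satisfies
\begin{equation}\label{eq:step}
\E\|u_k-\eta g_k-v\|^2\le\E\|u_k-v\|^2-2\eta\,\E[\phi_k(u_k)-\phi_k(v)]+C\eta\rho_k.
\end{equation}

Next we show that
\begin{equation}\label{eq:G}
|G(z)-\phi(z)|\le\epsilon+4\theta G(z)+\frac{\|z^\perp\|^2}{4H}.
\end{equation}
If $\beta=0$, then $\phi(z)=\sum_np_nf_n(x_n,y)$. Convexity at $Pz$ and Assumption~\ref{as:het} give $\Psi(Pz)=\phi(Pz)\le\phi(z)+\delta_c\|z^\perp\|$. Also $|\Psi(z)-\phi(z)|=|\langle h,z^\perp\rangle|\le\delta_c\|z^\perp\|$. Hence
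\[
|G(z)-\phi(z)|\le\delta_c\|z^\perp\|\le H\delta_c^2+\frac{\|z^\perp\|^2}{4H}.
\]
If $\beta=1$, then $\phi=\Psi$ and $H\kappa_c\le\theta\le1/4$. Since $\|z^\perp\|_\kappa^2=\kappa_c\|z^\perp\|^2$, inequality \eqref{eq:self} gives
\[
0\le G(z)-\phi(z)\le\sqrt{2\kappa_cG(z)}\,\|z^\perp\|+\frac{\kappa_c}2\|z^\perp\|^2\le4H\kappa_cG(z)+\frac{\|z^\perp\|^2}{4H}.
\]
This proves \eqref{eq:G}.

Let $X$ be the maximum of $\E\|u_k^\perp\|^2$ over the round. Take $v=Pu_k$ in \eqref{eq:step}. Using Lemma~\ref{lem:bias}, the bound $\phi(Pu_k)\le G(u_k)$ and \eqref{eq:G}, we obtain
\[
\E\|u_{k+1}^\perp\|^2\le\E\|u_k^\perp\|^2+\frac{\eta X}{2H}+C\eta\rho_k.
\]
A round starts with $u^\perp=0$. Summing gives $X\le X/2+CH(\epsilon+3\theta\bar G)$, which is \eqref{eq:cons}. Now \eqref{eq:cons}, \eqref{eq:G} and Lemma~\ref{lem:bias} yield
\begin{equation}\label{eq:value}
|\E\phi_k(u_i)-G_i|\lesssim\rho_i\qquad\text{for $i\le k$ in the same round.}
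\end{equation}
Taking $v=0$ in \eqref{eq:step} proves \eqref{eq:dist}, because $P$ is nonexpansive.

For \eqref{eq:suffix}, let $v_k=u_m$ while $k$ is in the round of $m$, and let $v_k=Pu_m$ afterwards. In the first case $\E\phi_k(v_k)\le G_m+C\rho_m$ by \eqref{eq:value}. In the second case the batches of step $k$ are independent of $u_m$, so $\E\phi_k(v_k)=\E\Psi(Pu_m)\le G_m$. In both cases $\|u_{k+1}-v_{k+1}\|\le\|u_k-\eta_kg_k-v_k\|$. Apply \eqref{eq:value} to $\E\phi_k(u_k)$ and sum \eqref{eq:step} over $k\ge m$. The distances telescope from $\|u_m-v_m\|=0$, and \eqref{eq:suffix} follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:first}}
In round $t\le T_1$ we have $H\le1$. Choose $\beta=1$ exactly when $H\kappa_c\le1/C_0$. Then $\theta\le2/C_0$, and comparison with \eqref{eq:rate} gives
\[
\epsilon\le C_0\max\{TH,T^2H^2\}\Err\le C_0(1+T^2H^2)\Err.
\]
Let $d_t=\E\|z_{tK}\|^2$. Summing \eqref{eq:dist} over the round gives, for small $\theta$,
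\[
d_t\le d_{t-1}-H\bar G+CH\epsilon.
\]
Summing it from step $k$ to the end of the round gives $d_t\le\E\|u_k\|^2+CH(\epsilon+3\theta\bar G)$. By Lemma~\ref{lem:lift}, $\E\|u_k\|^2\le2G_k+\E\|u_k^\perp\|^2$. Averaging over $k$ and using \eqref{eq:cons}, we get $d_t\le3\bar G+C\epsilon$. With $a_t=H/3$, the two bounds on $d_t$ combine to
\begin{equation}\label{eq:rec}
(1+a_t)d_t\le d_{t-1}+Ba_t(1+T^2a_t^2),\qquad B\lesssim\Err.
\end{equation}

By \eqref{eq:lr}, $1/a_t=3\gamma/K+(t-T/4)_+/6$, and we use this formula for $t=0$ too. Thus $a_t\le1/3$ and
\[
a_{t-1}^2\le a_t^2(1-a_t/6)^{-2}\le a_t^2(1+a_t/2).
\]
Induction in \eqref{eq:rec} now gives
\[
d_t\le d_0\prod_{j=1}^t(1+a_j)^{-1}+B(1+2T^2a_t^2).
\]
At $t=T_1$ the product is at most $(1+a_0)^{-\lfloor T/4\rfloor}\le2e^{-I/(24\gamma)}$. Also $Ta_{T_1}\le48$: for $T\ge4$ use $T_1-T/4\ge T/8$, and otherwise use $a_{T_1}\le1/3$. This proves the proposition when $I\ge\gamma$. When $I<\gamma$ we have $Ta_t\le I/\gamma<1$. Unrolling \eqref{eq:rec} directly then bounds the additive term by $2B\sum_{t\le T_1}a_t\le2BI/\gamma$.\qed

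\subsection{Deferred Proof of Lemma \ref{lem:bias}}
The point $v$ depends only on the batches before step $i$. If $k$ is in a later epoch, then $\E\phi_k(v)=\E\phi(v)$. If $k$ is in the same epoch, then $\E\phi_k(v)=\E\phi_i(v)$ by exchangeability. So we may take $k=i$.

\emph{The coupling.} Fix a client $n$ and view its partition in this epoch as a uniform ordering of $D_n$ samples. Let $a$ be the first sample of $\zeta_n^i$. Let $a'$ be the sample at an independent, uniformly chosen position. Exchange these two samples, and mark the quantities of the resulting run by primes. The new ordering is again uniform, so $(a,v')$ has the same law as $(a',v)$. Moreover, $a'$ is uniform and independent of $v$.

Write $\chi_{n,a}=\psi_{n,a}+\langle(\Id-\Pi)\xi_{n,a},\cdot\rangle$. Performing the exchange separately for each $n$, we find
\begin{equation}\label{eq:swap}
\begin{gathered}
\E\phi(v)-\E\phi_i(v)=\sum_n\E[\chi_{n,a}(v')-\chi_{n,a}(v)],\\
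\E\Psi(v)=\sum_n\E\psi_{n,a}(v'),\qquad\E\psi_i(v)=\sum_n\E\psi_{n,a}(v).
\end{gathered}
\end{equation}

\emph{Stability of the shifted iterates.} Suppose that $a'$ belongs to the batch of step $j$. If $j\ge i$, then $u_i'=u_i$. If $j<i$, then
\[
u_{j+1}'-u_{j+1}=-\frac\eta{b_n}\big(\nabla\chi_{n,a}(z_j)-\nabla\chi_{n,a'}(z_j)\big),\qquad
e_l'-e_l=\Delta e:=\frac\eta{b_n}\Pi(\xi_{n,a}-\xi_{n,a'})\quad(j<l\le i).
\]
For $j<l<i$ the two runs use the same batches. Put $q=\|g_l'-g_l\|_*$. Co-coercivity gives $\langle g_l'-g_l,z_l'-z_l\rangle\ge q^2$. Since $\|\cdot\|^2\le\kappa\|\cdot\|_*^2$ and $\eta\kappa\le1$,
\[
\|u_{l+1}'-u_{l+1}\|^2-\|u_l'-u_l\|^2\le-2\eta q^2+2\eta q\|\Delta e\|_\kappa+\eta q^2\le\eta\|\Delta e\|_\kappa^2.
\]
Consequently,
\[
\frac{b_n}\eta\|u_i'-u_i\|^2\le\frac\eta{b_n}\|\nabla\chi_{n,a}(z_j)-\nabla\chi_{n,a'}(z_j)\|^2+\frac{M\eta^2}{b_n}\|\Pi(\xi_{n,a}-\xi_{n,a'})\|_\kappa^2.
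\]
The step $j$ is uniform in the epoch. Given $j<i$, the pairs $(a,z_j)$ and $(a',z_j)$ have the same law, since neither sample is used in this epoch before step $j$. Let $Y$ be the mean of $\E\psi_j(z_j)$ over the epoch. Then \eqref{eq:self} and \eqref{eq:budget} give
\begin{equation}\label{eq:Z}
Z_i:=\sum_n\frac{b_n}\eta\E\|u_i'-u_i\|^2\lesssim\epsilon+\theta Y.
\end{equation}

\emph{Closing the estimate.} We have $\|v'-v\|\le\|u_i'-u_i\|$. By \eqref{eq:self}, \eqref{eq:swap} and \eqref{eq:shift},
\[
\E\psi_i(v)\le2\E\Psi(v)+\eta\kappa Z_i\le2G_i+\theta Z_i,\qquad
\E\psi_i(z_i)\le2\E\psi_i(u_i)+\epsilon.
\]
Averaging over the epoch gives $Y\lesssim\hat G_i+\epsilon+\theta^2Y$, so $Y\lesssim\hat G_i+\epsilon$ for small $\theta$. It follows that $Z_i$, $\theta\,\E\psi_i(v)$ and $\theta\,\E\psi_i(z_i)$ are all $\lesssim\rho_i$. Smoothness and Young's inequality give
\[
|\chi_{n,a}(v')-\chi_{n,a}(v)|\le\frac\eta{2b_n}\|\nabla\chi_{n,a}(v)\|^2+\frac{b_n}\eta\|v'-v\|^2.
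\]
Inserting this in \eqref{eq:swap} and using \eqref{eq:self} and \eqref{eq:budget}, we conclude that
\[
|\E\phi(v)-\E\phi_i(v)|\lesssim\epsilon+\theta\,\E\psi_i(v)+Z_i\lesssim\rho_i.
\]
Finally, \eqref{eq:self} and \eqref{eq:shift} give $\eta\,\E\|g_i\|^2\le4\theta\,\E\psi_i(z_i)+2\epsilon\lesssim\rho_i$.\qed

\section{Proof of Proposition \ref{prop:second}}
Let $i_0=T_1K$ and $\eta_*=1/(\gamma+I)$. Use the same $\beta$ in all rounds $t>T_1$, with $\beta=1$ exactly when $K\eta_*\kappa_c\le1/(C_0\Lambda)$. Let $\epsilon_*$ and $\theta_*$ be the values of $\epsilon$ and $\theta$ at the rate $\eta_*$. Since $\eta_*\le1/I$ and $\eta_*\kappa\le1/(C_0\Lambda)$,
\[
\epsilon_*\le C_0\Lambda\Err,\qquad\theta_*\le\frac2{C_0\Lambda}.
\]
For $i_0\le k<I$ put $r_k=\lceil(I-k)/K\rceil$. Then $\eta_k=\eta_*r_k/T_2$, so
\begin{equation}\label{eq:rho}
\rho_k\le\frac{r_k}{T_2}\big(\epsilon_*+\theta_*(G_k+\hat G_k+\bar G_k)\big).
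\end{equation}

\emph{Suffix means.} Let $\tau_m=\sum_{k\ge m}\eta_k$. The suffix mean of a sequence $(Y_k)$ at $m$ is $\tau_m^{-1}\sum_{k\ge m}\eta_kY_k$. Let $A_m$ be the suffix mean of $(G_k)$, and let $A=\max_{i_0\le m<I}A_m$. For $i_0\le m\le I-2$, inequality \eqref{eq:suffix} gives
\[
A_{m+1}-A_m=\frac{\eta_m}{\tau_{m+1}}(A_m-G_m)
\le C\Big(\frac1{\tau_{m+1}}-\frac1{\tau_m}\Big)\sum_{k\ge m}\eta_k\rho_k+\frac{C\eta_m\rho_m}{\tau_{m+1}}.
\]
Here $\tau_m\le3\tau_{m+1}$, because $\eta_m\le2\eta_{m+1}$. Sum over $m$, exchange the order of summation, and bound $A_{i_0}$ by summing \eqref{eq:dist}. The result is
\begin{equation}\label{eq:A}
A\le\frac{\E\|z_{i_0}\|^2}{2\tau_{i_0}}+C\sum_{k\ge i_0}\frac{\eta_k\rho_k}{\tau_k}.
\end{equation}

\emph{The error sum.} The unweighted mean of $r_j$ over $j\ge k$ is at least $r_k/2$. Hence $\eta_k/\tau_k\le2/(I-k)$, and
\[
\frac{\eta_kr_k}{\tau_kT_2}\le\omega_k:=\frac2{T_2}\Big(\frac1K+\frac1{I-k}\Big),\qquad
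\sum_{k\ge i_0}\omega_k\le2+\frac{2(1+\ln(T_2K))}{T_2}\le4\Lambda.
\]
The ratio $\omega_k/\eta_k$ is nondecreasing. Therefore $\sum_k\omega_kY_k/\sum_k\omega_k$ is a convex combination of suffix means of $(Y_k)$.

Every suffix mean of $(\hat G_k)$ or $(\bar G_k)$ is at most $A$. Indeed, the rate is constant on epochs and rounds, so such a mean is a convex combination of values $A_m$ with $m$ at the start of an epoch or round. Thus \eqref{eq:rho} and \eqref{eq:A} give
\[
A\le\frac{\E\|z_{i_0}\|^2}{2\tau_{i_0}}+4C\Lambda(\epsilon_*+3\theta_*A).
\]
For large $C_0$, the coefficient of $A$ on the right is at most $1/2$. Since $\tau_{i_0}=K\eta_*(T_2+1)/2\ge I/(4(\gamma+I))$, we obtain
\[
A\lesssim(1+\gamma/I)\,\E\|z_{i_0}\|^2+\Lambda^2\Err.
\]

\emph{The output.} We have $w^I=P(u_{I-1}-\eta_{I-1}g_{I-1})$. The numbers $G_{I-1}$, $\hat G_{I-1}$ and $\bar G_{I-1}$ are suffix means of $(G_k)$. By \eqref{eq:self} and Lemma~\ref{lem:bias},
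\[
\E F(w^I)\le2G_{I-1}+\kappa\eta_{I-1}^2\E\|g_{I-1}\|^2\lesssim A+\epsilon_*.
\]
This proves the proposition.\qed

\section{The Last Claim of Theorem \ref{thm:upper}, and Corollary \ref{cor:iid}}\label{app:ext}
If $\gamma\ge C_0\Lambda K\kappa_c$, the two preceding proofs choose $\beta=1$ in every round. Assumption~\ref{as:het} then enters only through $\|h\|\le\delta_c$, which is its statement at $w^*$.

For independent sampling, take instead $\Pi=\beta(\Id-P)$ and
\[
\epsilon=\eta\sum_np_n^2(\sigma_{c,n}^2+\sigma_{s,n}^2)+(\eta\sigma_c^2+H\delta_c^2)(H\kappa_c)^\beta.
\]
The whole shift is now annihilated by $P$, so the recursion for $u_i$ is unchanged. The $\xi_i$ are independent and centered, with $\E\|P\xi_i\|^2\le\sum_np_n^2(\sigma_{c,n}^2+\sigma_{s,n}^2)$ and $\E\|\xi_i^\perp\|^2\le\sigma_c^2$. This gives \eqref{eq:shift}. The bias in Lemma~\ref{lem:bias} is zero, and its second claim follows from $\E\psi_i(z_i)=\E\Psi(z_i)\le2G_i+\epsilon$.

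The proof of Lemma~\ref{lem:progress} therefore applies as written. The bounds on $\epsilon$ and $\epsilon_*$ in the proofs of both propositions, and \eqref{eq:rho}, hold with the new rate in place of $\Err$. The corollary follows.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{Preliminaries}
We again rescale so that $\mu_c=\mu_s=1$. We treat one side at a time, and write $\kappa\ge4$ for its condition number and $\eta_i\le1/\kappa\le1/4$ for its rates. The other notation introduced below is local to this appendix.

Partition the steps into $J$ intervals, each contained in a round. Put $L=\min\{\kappa/3,J\}\ge1$ and
\[
\varphi(x,y)=\tfrac12(x^2+y^2)+\tfrac12(\sqrt L\,x-y)_+^2+\tfrac12(-\sqrt L\,x-y)_+^2.
\]
This function is $1$-strongly convex, $3L$-smooth and even in $x$, and its minimum is $\varphi(0,0)=0$. It satisfies
\begin{equation}\label{eq:gadget}
|\partial_x\varphi|\le3L|x|,\qquad\partial_y\varphi\le2y-\sqrt L\,|x|.
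\end{equation}
Thus a displacement of $x$ in either direction pushes $y$ upward, and averaging does not cancel this push.

Give sample $a$ of client $n$ the loss $\varphi(x,y)+s_{n,a}x$, where $\sum_np_nD_n^{-1}\sum_as_{n,a}=0$. The objective is then $\varphi$. Start at $(0,y_0)$ with $y_0\ge0$. On the client side, let $s_n^i$ be the mean of $s_{n,a}$ over $\zeta_n^i$. On the server side, the dynamics are those of a single client that receives $s^i=\sum_np_ns_n^i$, and we read the next lemma in that way.

Let $W$ be the shortest final segment of the run with $\tau:=\sum_{i\in W}\eta_i\ge6$, if there is one. Then $\tau\le25/4$. Let $\Sigma$ be the sum of $\max_{i\in B\cap W}\eta_i$ over the intervals $B$ that meet $W$.

\begin{lemma}[Accumulated drift]\label{lem:drift}
Let $g\ge0$. Suppose that for every interval $B$ and all deterministic $c_i\ge0$,
\begin{equation}\label{eq:force}
\sum_np_n\E\Big|\sum_{i\in B}c_is_n^i\Big|\ge g\sum_{i\in B}c_i.
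\end{equation}
If $W$ does not exist, the output has $\E\varphi\gtrsim y_0^2$. If $W$ exists and $\Sigma\le3\tau/4$, the output has $\E\varphi\gtrsim\frac{g^2}J\min\{1,\kappa/J\}$.
\end{lemma}
\begin{proof}
Let $\alpha_i=\sum_np_n\E|x_n^i|$ and $\bar y_i=\sum_np_n\E y_n^i$. Averaging preserves $\bar y_i$, so \eqref{eq:gadget} gives
\[
\bar y_{i+1}\ge(1-2\eta_i)\bar y_i+\sqrt L\,\eta_i\alpha_i,\qquad1-2\eta_i\ge e^{-4\eta_i}.
\]
The output satisfies $\E\varphi\ge\bar y_I^2/2$. If $W$ does not exist, then $\bar y_I\ge e^{-24}y_0$. Otherwise
\begin{equation}\label{eq:y}
\bar y_I\ge e^{-25}\sqrt L\sum_{i\in W}\eta_i\alpha_i.
\end{equation}

On $B\cap W=\{m,\dots,k\}$ define
\[
\lambda_i=\min\Big\{\frac1{4J},\ \sum_{j=m}^i\eta_j,\ \sum_{j=i+1}^k\eta_j\Big\}.
\]
Then $\lambda_{m-1}=\lambda_k=0$ and $|\lambda_i-\lambda_{i-1}|\le\eta_i$. No averaging follows the steps $m\le i<k$, so for these steps $x_n^i-x_n^{i+1}=\eta_i(\partial_x\varphi(x_n^i,y_n^i)+s_n^i)$. Summation by parts, \eqref{eq:gadget} and $L\le J$ give
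\[
\Big|\sum_{i=m}^k\lambda_i\eta_is_n^i\Big|
=\Big|\sum_{i=m}^k\big[(\lambda_i-\lambda_{i-1})x_n^i-\lambda_i\eta_i\partial_x\varphi(x_n^i,y_n^i)\big]\Big|
\le2\sum_{i=m}^k\eta_i|x_n^i|.
\]
With \eqref{eq:force}, this yields $2\sum_W\eta_i\alpha_i\ge g\sum_W\lambda_i\eta_i$.

In $B\cap W$, the steps with $\lambda_i<1/(4J)$ form a prefix and a suffix. Their rates sum to at most $1/(2J)+\max_{i\in B\cap W}\eta_i$. The rates of all other steps of $W$ therefore sum to at least $\tau-\frac12-\Sigma\ge1$. Hence $\sum_W\eta_i\alpha_i\ge g/(8J)$, and \eqref{eq:y} gives $\E\varphi\gtrsim Lg^2/J^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We add three copies of the construction on disjoint coordinates, each with $y_0^2=\Delta_0/3$. Two are on the client side and one is on the server side. The intervals are either rounds or half-epochs, where an epoch is cut into its first $\lfloor M/2\rfloor$ and last $\lceil M/2\rceil$ steps. If $W$ does not exist for some copy, Lemma~\ref{lem:drift} already gives error $\gtrsim\Delta_0$. So assume that it exists for all three.

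\emph{Spread rates have $\Sigma\le3\tau/4$.} Take half-epochs as intervals. An epoch inside $W$ contributes at most two thirds of its total to $\Sigma$. At most one epoch is cut by the start of $W$, and it contributes at most $1/2\le\tau/12$. Taking rounds as intervals can only decrease $\Sigma$.

\emph{Client-side heterogeneity.} Since $\max_np_n\le2/3$, some set of clients has total weight $p\in[1/3,2/3]$. Let $s_{n,a}=(1-p)\delta_c$ for these clients and $s_{n,a}=-p\delta_c$ for the others. This copy has no sampling noise and satisfies Assumption~\ref{as:het}. With the $J=T$ rounds as intervals, \eqref{eq:force} holds for $g=2p(1-p)\delta_c\ge4\delta_c/9$. Lemma~\ref{lem:drift} gives the $\delta_c$ term of \eqref{eq:rate}.

\emph{Client-side noise.} Group the samples of client $n$ into $\lfloor D_n/2\rfloor$ pairs with values $s_{n,a}=\pm\sqrt{b_n}\,\sigma_{c,n}$. An unpaired sample gets the value $0$. This copy has no heterogeneity and satisfies Assumption~\ref{as:var}. Use the $J=2TE$ half-epochs as intervals.

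Fix a half-epoch $B$, and let $\bar s_n$ be the mean of the values that client $n$ uses in $B$. Given the sets of samples used in $B$, each $s_n^i$ with $i\in B$ has mean $\bar s_n$. By Jensen's inequality, \eqref{eq:force} holds for any $g\le\sum_np_n\E|\bar s_n|$.

Let $Q_n$ be the number of pairs with exactly one member in $B$. Each pair has this property with probability at least $2\lfloor M/2\rfloor\lceil M/2\rceil/M^2\ge4/9$. Thus
\[
\E\sqrt{Q_n}\ge\frac{\E Q_n}{\sqrt{\lfloor D_n/2\rfloor}}\gtrsim\sqrt{b_nM}.
\]
Given the two positions occupied by each pair, $\bar s_n$ equals $\sigma_{c,n}/(|B|\sqrt{b_n})$ times a sum of $Q_n$ independent uniform signs. Khintchine's inequality states that $\E|\sum_jc_j\varepsilon_j|\ge(\frac12\sum_jc_j^2)^{1/2}$ for such signs $\varepsilon_j$. Hence $\E|\bar s_n|\gtrsim\sigma_{c,n}/\sqrt M$.

This gives $g\gtrsim\sum_np_n\sigma_{c,n}/\sqrt M$. The rate \eqref{eq:rate} depends on the client-side noise levels only through $\sigma_c$, which is the parameter fixed in the theorem, so we take $\sigma_{c,n}=\sigma_c$ for every $n$. Then $g\gtrsim\sigma_c/\sqrt M$, and Lemma~\ref{lem:drift} gives the $\sigma_c$ term of \eqref{eq:rate}. In particular, tightness in Theorem~\ref{thm:lower} refers to the class of instances with a given $\sigma_c$, and not to each profile $(\sigma_{c,n})_n$ separately.

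\emph{Server-side noise.} Use pairs with values $\pm\sqrt{b_n/2}\,\sigma_{s,n}$ and half-epochs as intervals. Add a third coordinate $z$, started at $0$, and let the sample loss be $\varphi(x,y)+\frac12z^2+s_{n,a}(x+z)$. Assumption~\ref{as:var} holds. Apply Khintchine's inequality to the signs of all clients together, and then Jensen's inequality to the Euclidean norm:
\[
\E\Big|\sum_np_n\bar s_n\Big|\gtrsim\Big(\sum_n\frac{p_n^2\sigma_{s,n}^2}{M^2b_n}\big(\E\sqrt{Q_n}\big)^2\Big)^{1/2}\gtrsim\frac{\sigma_s}{\sqrt M}.
\]
So \eqref{eq:force} holds for the sequence $s^i$ with $g\gtrsim\sigma_s/\sqrt M$. If $\Sigma\le3\tau/4$, Lemma~\ref{lem:drift} gives the $\sigma_s$ term of \eqref{eq:rate}.

Suppose instead that $\Sigma>3\tau/4$. Call a half-epoch inside $W$ \emph{peaked} if its largest rate $\eta_j$ exceeds half of its total. The other half-epochs contribute at most $\tau/2+1/4$ to $\Sigma$. The largest rates of the peaked half-epochs therefore sum to at least $1$.

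The final value of the third coordinate is $z^I=-\sum_ic_is^i$, where $c_i=\eta_i\prod_{l>i}(1-\eta_l)$. A peaked half-epoch has at least three steps, and its rates other than $\eta_j$ sum to less than $\eta_j\le1/4$. It thus contains a step $j'$ with $\eta_{j'}\le\eta_j/2$, and $c_{j'}\le\frac12\cdot\frac43c_j$. Since $j\in W$, we get $c_j-c_{j'}\ge c_j/3\gtrsim\eta_j$.

The $s^i$ are centered and independent across epochs. Within an epoch they are exchangeable and sum to zero. Let $\bar c_i$ be the mean of the weights in the epoch of $i$. Then
\[
\E(z^I)^2=\frac M{M-1}\,\E(s^0)^2\sum_i(c_i-\bar c_i)^2
\ge\frac{g^2}2\sum_{\text{peaked}}(c_j-c_{j'})^2
\gtrsim g^2\sum_{\text{peaked}}\eta_j^2\ge\frac{g^2}J.
\]
Here we used $\E|s^0|\ge g$ and, in the last step, the Cauchy--Schwarz inequality. This is again at least a constant times the $\sigma_s$ term.

The errors of the three copies add, which proves the theorem.\qed

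\end{document}
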